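# Sparse Quickest Change Detection with Cheap and Expensive Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In quickest change detection with observation scheduling, each sensor chooses between cheap and expensive observations. For a fixed network and budget, a local cumulative sum (CuSum) scheduler is known to be first-order optimal, and the optimal delay involves only the most informative observations. We ask what remains of this when the network is large and few sensors can afford an expensive observation at a time. There are $M$ identical independent sensors with finitely many modes, whose distributions are known and have finite chi-square divergence. The change affects at least $M^{1-\beta}$ sensors, and mode $i$ may be used for a fraction $M^{-\eta_i}$ of the time up to a false alarm. The average run length to false alarm (ARLFA) has logarithm $M^{\xi+o(1)}$ and exceeds the inverse budgets by a factor $\ln^3M$. For $(1-\xi)/2<\beta<1-\xi$, we show that the minimax delay is $(D+o(1))\ln M$ and determine $D$, both for local scheduling and for scheduling with feedback. To first order, feedback is useless if $\xi=0$ and cancels all budgets if $\beta\le1/2$. For two modes, under further ordering, moment and budget conditions, we determine exactly when local scheduling beats scheduling that ignores the data. Whenever it does, the known CuSum scheduler is strictly suboptimal, for all parameters and fusion rules.**

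Keywords: quickest change detection, minimax, observation scheduling, sparse change, Rényi divergence, feedback.

## I. Introduction

*Motivations:* Consider a network in which every node has a proximity sensor and a camera, and must keep the camera off most of the time. Ren, Johansson and Shi [1] proposed the OS-CuSum scheduler for this problem. A node turns on its camera, with some probability, when its own CuSum statistic reaches a threshold. They combined it with the fusion rule of Mei [2] and established first-order optimality as the ARLFA grows, with the network and the budgets fixed. In that limit the delay depends only on the Kullback–Leibler (K–L) divergence of the cameras. The budget, the quality of the proximity sensors and feedback from the fusion center are all irrelevant.

The reason is that switching on a camera takes a bounded time, while the delay diverges. A large network behaves differently. If only $M^{1-\eta}$ of $M$ cameras may run on average, a node needs an event of pre-change probability about $M^{-\eta}$ to switch on. This typically takes a time of order $\ln M$, which is also the order of the optimal delay for a sparse change [5]. Moreover, the network need not wait for a typical affected node, because a few unusually fast ones may suffice. It is then natural to ask what a cheap observation is worth as a trigger for an expensive one, and whether a local CuSum is still the right trigger.

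*Contributions:* We answer these questions for identical sensors with any finite number of modes, under Assumptions 1 and 2 below. These describe the range of sparsity in which the delay is logarithmic in $M$. We find the first-order minimax delay for local scheduling and for scheduling with feedback (Theorem 2). Each is attained by a cascade of tests that does not use the number of affected sensors. The formulas show when feedback helps (Corollary 1), and the local one has a closed form for Gaussian modes and moderately sparse changes (Corollary 2).

We then consider the two modes of [1] under the additional Assumption 3. We find the optimal delay of schedules that ignore the data, and a lower bound for the OS-CuSum scheduler with any fusion rule (Theorem 3). This gives a dichotomy (Corollary 3): either a schedule that ignores the data is already optimal among local schedules, or the OS-CuSum scheduler is strictly suboptimal.

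*Other Related Works:* Sampling budgets in the minimax setting go back to Banerjee and Veeravalli [3]. Lubenia and Banerjee [4] treat several modes at one sensor with fixed budgets, and Cao [6] considers a vanishing sampling fraction. The closest work on large networks is by Chan [5], whose scaling we adopt. He found the optimal delay for one Gaussian mode without a budget, and observed that local CuSums should be tuned to a shift larger than the true one. See also [7]–[9]. These results build on sparse mixture detection [10], [11], which is treated for general distributions in [12], [13]. Screening in stages is the idea of distilled sensing [14], and [15] gives lower bounds for adaptive sensing with one kind of measurement. To our knowledge, the optimal delay in a growing network with several informative modes and separate budgets has not been determined before.

*Paper Organization:* Section II states the problem. Section III gives the algorithm and the optimal delays. Section IV compares schedulers for two modes. Section V evaluates the formulas, and Section VI concludes. Longer proofs are in the appendices.

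*Notations:* We write $L=\ln M$, $N=\lceil L^2\rceil$ and $x^+=\max(x,0)$. Limits are taken as $M\to\infty$. The K–L divergence is $\mathbf I(\cdot\|\cdot)$. By convention, $0/0=0$ and $0\cdot\infty=0$.

## II. Problem Setup

Each of $M$ sensors has modes $0,1,\dots,J$, where $J\ge1$ is fixed. At an unknown time $\nu$, a change affects an unknown set $\Xi$ of sensors. The potential observation of sensor $m$ in mode $i$ at time $k$ has density $g_i$ if $m\in\Xi$ and $k\ge\nu$, and density $f_i$ otherwise. All potential observations are independent. The resulting law is $\mathbb P_\nu^\Xi$, or $\mathbb P_\infty$ when there is no change. Put

$$\ell_i=\ln\frac{g_i}{f_i},\qquad \psi_i(\alpha)=\ln\int g_i^\alpha f_i^{1-\alpha},\qquad \psi_*=\max_i\psi_i .$$

Thus $\psi_i(\alpha)/(\alpha-1)$ is the Rényi divergence of order $\alpha$.

**Assumption 1.** *For each $i$, the laws $f_i$ and $g_i$ are distinct, mutually absolutely continuous and independent of $M$, and $\psi_i(2)<\infty$.*

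Each $\psi_i$ is then continuous and strictly convex on $[1,2]$, nondecreasing on $[1,\infty)$, and zero there only at $\alpha=1$.

At time $k$, sensor $m$ selects a mode $\gamma_{m,k}$ and sees only the observation of that mode. Randomization comes from i.i.d. seeds $U_k$, which are independent of the observations and available to everyone at the start of time $k$. Let $\mathcal F_k$ be generated by the seeds and the selected observations up to time $k$. A scheduling policy $\Theta$ specifies $\gamma_{m,k}$ for all $m$ and $k$. It is

- a *feedback* policy if $\gamma_{m,k}$ is determined by $\mathcal F_{k-1}$ and $U_k$;
- *local* if $\gamma_{m,k}$ is determined by $U_1,\dots,U_k$ and the past observations of sensor $m$;
- *open-loop* if $\gamma_{m,k}$ is determined by $U_1,\dots,U_k$.

In all three cases the fusion center may use any $(\mathcal F_k)$-stopping time $T\ge1$. We use Lorden's delay [16], in the worst case over changes that affect at least $K$ sensors:

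$$d_L(\Theta,T)=\max_{|\Xi|\ge K}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_\nu^\Xi\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$

Mode $0$ is unrestricted, and mode $i\ge1$ has a budget $\epsilon_i\in(0,1]$. Let $\epsilon_*=\min_i\epsilon_i$.

**Problem 1.** *Minimize $d_L(\Theta,T)$ subject to*

$$\zeta\le\mathbb E_\infty[T]<\infty, \tag{1}$$

$$\mathbb E_\infty\Big[\sum_{k=1}^T\mathbf 1_{\{\gamma_{m,k}=i\}}\Big]\le\epsilon_i\,\mathbb E_\infty[T]\quad\text{for all } m \text{ and all } i\ge1. \tag{2}$$

The infima over local and feedback policies are denoted by $d^*_{\rm loc}$ and $d^*_{\rm fb}$.

**Remark 1.** *For two modes with costs $c_X<c_Y$, an average cost of $\bar c$ corresponds to $\epsilon_1=(\bar c-c_X)/(c_Y-c_X)$. Constraint (2) bounds the long-run usage of a system that is restarted after each false alarm. In [1], the usage over the first $n$ steps is instead conditioned on $T>n$, and $n\to\infty$. That version cannot yield a lower bound that depends on the budget. Indeed, one may ignore the budget until a very late fixed time, and afterwards use mode $0$ and stop with probability $1/2$ at each step. Our algorithm satisfies both versions.*

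**Assumption 2.** *There are constants $0=\eta_0\le\eta_1\le\dots\le\eta_J$, $0\le\xi<1$ and $(1-\xi)/2<\beta<1-\xi$ such that*

$$K=M^{1-\beta+o(1)},\qquad \epsilon_i=M^{-\eta_i+o(1)},\qquad \ln\zeta=M^{\xi+o(1)},\qquad \zeta\ge L^3/\epsilon_* .$$

This range of $\beta$ is the logarithmic domain of [5]. An ARLFA that is polynomial in $M$ corresponds to $\xi=0$.

## III. Main Results

### A. The Cascade Algorithm

A *test of length $n$ and level $x$* takes $n$ samples in one mode and compares the sum of their log-likelihood ratios with a threshold. It randomizes at equality, so that it is passed with probability exactly $e^{-x}$ when there is no change. For $n=0$ it is a coin toss.

A *plan* $\pi$ is a sequence of $2J+2$ tests, with lengths $n_r$ and levels $x_r$ in $\{0,\dots,N\}$ and total length $1\le n_\pi\le N$. The *ordinary* tests $r=0,\dots,J$ use modes $0,\dots,J$. The *reserve* tests $r=J+1,\dots,2J+1$ use modes $0,\dots,J$ again. A plan is *local* if all its reserve tests have length and level zero. It is *admissible* if

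$$e^{-(x_0+\dots+x_{i-1})}\le\epsilon_i/4\quad\text{whenever } 1\le i\le J \text{ and } n_i>0. \tag{3}$$

Fix a nonempty set $\Pi$ of admissible plans, and note that $|\Pi|=M^{o(1)}$. Each sensor starts idle and acts as follows, with its own independent coins.

1. At the start of each time instant, with probability $1/N$, it abandons its current activity. It then draws a uniform plan from $\Pi$, along with the coins that the plan needs.
2. It performs the tests in order and becomes idle at the first failure. If the plan is not local, it also becomes idle after the ordinary tests, unless a warning has been broadcast since the plan began.
3. If it passes all tests, it reports the name of the plan at the time of the last sample and becomes idle. An idle sensor uses mode $0$.

Let $C_k(\pi)$ be the number of reports of $\pi$ at time $k$. Define

$$q_\pi=\frac{(1-1/N)^{n_\pi-1}}{N|\Pi|}\,e^{-\sum_rx_r},\qquad A_\pi(y)=Mq_\pi+\sqrt{2Mq_\pi y}+y .$$

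The fusion center broadcasts a *warning* at time $k$ if $C_k(\pi)\ge A_\pi(\ln(4N|\Pi|/\epsilon_*))$ for some local $\pi\in\Pi$. It raises an *alarm* if $C_k(\pi)\ge A_\pi(\ln(2|\Pi|\zeta))$ for some $\pi\in\Pi$. The stopping time $T$ is the time of the first alarm.

The *local cascade* uses all admissible local plans and needs no broadcasts. The *feedback cascade* uses all admissible plans. Neither depends on $K$.

**Remark 2.** *Randomized passing plays the role of the stochastic crossing in [1], and counting exceedances at many levels follows [11]. The random restarts ensure that, whatever the past, many affected sensors begin a suitable plan at the change time. The algorithm is designed for the proof, and its polylogarithmic losses would matter at moderate $M$.*

### B. Asymptotic Optimality

**Theorem 1.** *Let $\zeta\ge8N$. For any nonempty set $\Pi$ of admissible plans, $\mathbb E_\infty[T]\ge\zeta$ and*

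$$\mathbb P_\infty\{\gamma_{m,k}=i\mid T>n\}\le\epsilon_i\quad\text{for all } m,\ k\ge1,\ n\ge0,\ i\ge1. \tag{4}$$

*In particular, (2) holds.*

*Proof:* Let $\tilde C_k(\pi)$ count the sensors that draw $\pi$ at time $k-n_\pi+1$, do not draw again up to time $k$, and whose potential observations pass all tests of $\pi$. Then $C_k(\pi)\le\tilde C_k(\pi)$. Under $\mathbb P_\infty$, the latter is binomial with parameters $(M,q_\pi)$, or zero if $k<n_\pi$. Bernstein's inequality gives $\mathbb P_\infty\{\tilde C_k(\pi)\ge A_\pi(y)\}\le e^{-y}$. An alarm at a given time therefore has probability at most $1/(2\zeta)$, and

$$\mathbb E_\infty[T]\ge\sum_{k\ge0}\big(1-k/(2\zeta)\big)^+\ge\zeta .$$

A plan that is active at time $k$ began at one of $N$ times, each with probability $1/N$. By (3), an ordinary test uses mode $i\ge1$ at time $k$ with probability at most $\epsilon_i/4$. A reserve test requires a warning in the last $N$ steps, which has probability at most $\epsilon_*/4$. Hence $\mathbb P_\infty\{\gamma_{m,k}=i\}\le\epsilon_i/2$.

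To condition on $T>n$, we use the argument of the Lovász local lemma [17]. Let $W_k$ consist of $U_k$ and all potential observations at time $k$, and let the algorithm run on after alarms. Both the alarm at time $k$ and $\gamma_{m,k}$ depend only on $W_{k-2N+1},\dots,W_k$. For a finite set $S$ of times, let $O_S$ be the event of no alarm in $S$. We claim that $\mathbb P_\infty(B\mid O_S)\le2\mathbb P_\infty(B)$ whenever $B$ depends on at most $2N$ consecutive $W_k$.

We use induction on $|S|$. Let $S'$ be the set of times in $S$ whose windows do not meet that of $B$, so that $|S\setminus S'|\le4N$. If $S'=S$, the claim follows from independence. Otherwise, the induction hypothesis bounds the probability of each alarm given $O_{S'}$ by $1/\zeta$, and

$$\mathbb P_\infty(B\mid O_S)\le\frac{\mathbb P_\infty(B\mid O_{S'})}{\mathbb P_\infty(O_{S\setminus S'}\mid O_{S'})}\le\frac{\mathbb P_\infty(B)}{1-4N/\zeta}\le2\mathbb P_\infty(B).$$

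This proves (4). Taking $n=k-1$ and summing over $k$ gives (2). ∎

We now define the constants. With norms taken under $f_i$, let

$$\Phi_i(\alpha,w)=\ln\|e^{\alpha\ell_i}\|_{1/w}=\begin{cases}w\,\psi_i(\alpha/w),&0<w\le1,\\ \alpha\operatorname{ess\,sup}\ell_i,&w=0.\end{cases}$$

This value may be infinite. Let $\mathcal V_j$ be the set of probability vectors $v=(v_0,\dots,v_j)$. For $v\in\mathcal V_j$ and $\alpha\in[1,2]$, put

$$w_i=v_0+\dots+v_i,\qquad v\cdot\eta=\sum_{i\le j}v_i\eta_i,\qquad \Psi_j(\alpha,v)=\max_{i\le j}\Phi_i(\alpha,w_i).$$

The constant for local scheduling is

$$D_{\rm loc}(\xi)=\min_{0\le j\le J}D_j(\xi),\qquad D_j(\xi)=\max_{\alpha\in[1,2],\,v\in\mathcal V_j}\frac{(\alpha\beta-1+\xi+v\cdot\eta)^+}{\Psi_j(\alpha,v)}. \tag{5}$$

Here $j$ is the scarcest mode used, and $v_i$ is the price of the budget of mode $i$. For $0\le\tau\le t$, let

$$\begin{aligned}e_j(\alpha,v;\tau,t)&=1-\alpha\beta-v\cdot\eta+\tau\Psi_j(\alpha,v)+(t-\tau)\psi_*(\alpha),\\ \mathcal E(\tau,t)&=\max_{0\le j\le J}\ \min_{\alpha\in[1,2],\,v\in\mathcal V_j}e_j(\alpha,v;\tau,t).\end{aligned} \tag{6}$$

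One can read $M^{\mathcal E(\tau,t)}$ as the information that the network can collect in $tL$ steps when the budgets are enforced only during the first $\tau L$ steps. The constant for feedback is

$$D_{\rm fb}(\xi)=\inf\{t\ge t^*:\mathcal E(t^*,t)>\xi\},\qquad t^*=D_{\rm loc}(0). \tag{7}$$

It is finite, as the term $j=0$ and the inequality $1-\beta>\xi$ show.

We will use three properties of these definitions.

(P1) The function $\Phi_i$ is nonincreasing in $w$ and jointly convex, by Hölder's inequality.

(P2) Quantize $\ell_i$ by increasing finite partitions that generate the Borel sets. The quantized likelihood ratios form a martingale that converges almost surely to $e^{\ell_i}$. By Jensen's inequality and Fatou's lemma, their norms of every order in $[1,\infty]$ increase to those of $e^{\ell_i}$. Hence $\Phi_i$ is the increasing limit of its quantized versions, which are continuous. In particular, it is lower semicontinuous.

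(P3) The function $\Psi_j$ vanishes only at $\alpha=v_0=1$, and the numerator in (5) is zero near that point. By (P2), the extrema in (5) and (6) are therefore attained and finite. For $0\le\xi'<1-\beta$, it follows that $\mathcal E(t,t)<\xi'$ if $0<t<D_{\rm loc}(\xi')$, and $\mathcal E(t,t)>\xi'$ if $t>D_{\rm loc}(\xi')$.

The following lower bound is proved in Appendix A.

**Lemma 1.** *Under Assumptions 1 and 2, every feedback policy and stopping time that satisfy (1) and (2) have $d_L\ge(D_{\rm fb}(\xi)-o(1))\ln M$. If the policy is local, then $d_L\ge(D_{\rm loc}(\xi)-o(1))\ln M$.*

**Theorem 2.** *Under Assumptions 1 and 2,*

$$d^*_{\rm loc}=(D_{\rm loc}(\xi)+o(1))\ln M,\qquad d^*_{\rm fb}=(D_{\rm fb}(\xi)+o(1))\ln M .$$

*For large $M$, the local and feedback cascades satisfy (1) and (2), and they attain the respective values.*

*Proof:* See Appendix B. ∎

**Remark 3.** *The lower bound uses only Pollak's conditional delay [18] and the sum of (2) over the sensors. Theorem 2 therefore also holds for Pollak's criterion, and for budgets shared by the network. For one Gaussian mode, $D_0(\xi)$ is the constant found in [5].*

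**Corollary 1.** *Let Assumptions 1 and 2 hold. If $\xi=0$, then $D_{\rm fb}=D_{\rm loc}$. If $\beta\le1/2$, then*

$$D_{\rm fb}(\xi)=\max_{\alpha\in[1,2]}\frac{(\alpha\beta-1+\xi)^+}{\psi_*(\alpha)},$$

*which is the optimal constant without any budgets.*

*Proof:* By (7) and Theorem 2, $D_{\rm loc}(0)\le D_{\rm fb}(\xi)\le D_{\rm loc}(\xi)$. This gives the first claim. If $\beta\le1/2$, then $D_0(0)=0$ and so $t^*=0$. Also $\mathcal E(0,t)=\min_\alpha\{1-\alpha\beta+t\psi_*(\alpha)\}$. When all $\eta_i$ are zero, $\mathcal E(\tau,t)$ has this same value for every $\tau$. ∎

In general, $t^*\ln M$ is the time at which the change first becomes visible to the network as a whole. Formula (7) says that feedback lifts the budgets at that time and gains nothing before it.

**Corollary 2.** *Let mode $i$ be a Gaussian mean shift with K–L divergence $I_i$, where $0<I_0<\dots<I_J$. If Assumption 2 holds and $\beta\le\frac34(1-\xi-\eta_J)$, then*

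$$D_{\rm loc}(\xi)=\min_{0\le j\le J}\frac1{I_j}\Big[\beta-\frac{1-\xi}2+\frac12\sum_{i<j}(\eta_{i+1}-\eta_i)\frac{I_j-I_i}{I_j+I_i}\Big]. \tag{8}$$

*Proof:* See Appendix D. ∎

## IV. Scheduling with Two Modes

Let $J=1$. As in [1], write $X$ for mode $0$ and $Y$ for mode $1$. Put $\eta=\eta_1$, and omit the argument $\xi$ of the constants.

**Assumption 3.** *$\psi_X<\psi_Y$ on $(1,2]$, $\psi_X(3)<\infty$, and $0<\eta<1-\xi-\beta$.*

The OS-CuSum scheduler of [1] has parameters $b_m\ge0$ and $p_m\in[0,1]$. Its statistic starts at $s_{m,0}=0$. At time $k$ it samples $X$ if $s_{m,k-1}<b_m$ and $Y$ otherwise. It then adds the log-likelihood ratio of the sample and takes the positive part. If this update reaches $b_m$ from below, the statistic is set to $b_m$ with probability $p_m$ and to $0$ otherwise.

For a function $F$, define

$$\Delta[F]=\max_{\alpha\in[1,2],\,v\in[0,1]}\frac{(\alpha\beta-1+\xi+v\eta)^+}{\max\{F(\alpha,v),\psi_Y(\alpha)\}}.$$

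Three kinds of scheduler correspond to three choices of $F$:

$$F_{\rm ol}=\psi_X(\alpha),\qquad F_{\rm os}=\psi_X(\alpha+v),\qquad F_{\rm loc}=\Phi_X(\alpha,1-v).$$

By (5), $D_{\rm loc}=\min\{D_0,\Delta[F_{\rm loc}]\}$. Define $D_{\rm ol}$ and $D_{\rm os}$ in the same way from $F_{\rm ol}$ and $F_{\rm os}$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) The value of Problem 1 over open-loop policies is $(D_{\rm ol}+o(1))\ln M$.*

*(ii) Suppose that every sensor uses the OS-CuSum scheduler, with parameters that may depend on $m$ and $M$. Then every stopping time for which (1) and (2) hold has $d_L\ge(D_{\rm os}-o(1))\ln M$.*

*Proof:* See Appendix C. ∎

Let $\alpha^*$ maximize $(\alpha\beta-1+\xi+\eta)/\psi_Y(\alpha)$ over $(1,2]$. The maximum is $\Delta[F_{\rm ol}]$, and $\alpha^*$ is unique because $\psi_Y$ is strictly convex.

**Corollary 3.** *Let Assumptions 1–3 hold. If*

$$\operatorname{ess\,sup}\ell_X>\psi_Y(\alpha^*)/\alpha^* \tag{9}$$

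*and $D_{\rm loc}<D_0$, then $D_{\rm loc}<D_{\rm os}\le D_{\rm ol}$. In all other cases $D_{\rm loc}=D_{\rm ol}$.*

*Proof:* Hölder's inequality applied to $e^{\alpha\ell_X}e^{v\ell_X}$ gives $F_{\rm os}\le F_{\rm loc}$. It is strict for $v>0$, because $\ell_X$ is not constant. Thus $\Delta[F_{\rm loc}]\le\Delta[F_{\rm os}]\le\Delta[F_{\rm ol}]$. The outer terms are equal exactly when $F_{\rm loc}(\alpha^*,1)\le\psi_Y(\alpha^*)$, that is, when (9) fails. If $D_{\rm loc}=D_0$, then also $D_{\rm ol}=D_0$. This proves the second claim.

For the first claim, let (9) hold, and let $(\alpha_1,v_1)$ attain $t=\Delta[F_{\rm loc}]$. Then $\alpha_1>1$ by Assumption 3. Suppose that $\Delta[F_{\rm os}]=t$. The two denominators then agree at $(\alpha_1,v_1)$. This forces $F_{\rm os}(\alpha_1,v_1)<\psi_Y(\alpha_1)$, by the strict inequality above if $v_1>0$ and by Assumption 3 if $v_1=0$.

By continuity, the convex function $t\psi_Y(\alpha)-(\alpha\beta-1+\xi+v\eta)$ then has a local minimum of zero at $(\alpha_1,v_1)$. It is therefore nonnegative on the whole square, so $\Delta[F_{\rm ol}]\le t$. This contradicts (9). Hence $\Delta[F_{\rm loc}]<\Delta[F_{\rm os}]$, and the claim follows from $D_{\rm loc}<D_0$. ∎

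**Remark 4.** *Condition (9) involves the largest evidence that one cheap sample can give, and not its average. The loss of the OS-CuSum scheduler has a simple interpretation. Its threshold is reached mostly by paths that climb at the typical post-change rate, and these paths use up the budget. A sparse change is first revealed by much steeper paths.*

## V. Numerical Examples

The numbers below evaluate the limiting constants. They are not simulations.

*Example 1.* Take two Gaussian modes with $I_X=1/3$ and $I_Y=1$. Let $\xi=0.2$, $\beta=0.5$ and $\eta=0.1$. Then $\alpha^*=2$ and $\psi_X(3)=\psi_Y(2)$, so $D_{\rm os}=D_{\rm ol}$.

| Scheduling | Delay divided by $\ln M$ |
|---|---|
| $X$ only | $0.300$ |
| Best open-loop policy | $0.150$ |
| OS-CuSum, any parameters and fusion rule | at least $0.150$ |
| Best local policy | $0.125$ |
| Best feedback policy | $0.100$ |
| No budget | $0.100$ |

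Here the OS-CuSum scheduler is no better than a schedule that ignores the data. The best local policy halves the cost of the budget, and feedback removes it.

*Example 2.* Take three Gaussian modes with divergences $(1/9,1/3,1)$ and budget exponents $(0,0.1,0.2)$. Let $\xi=0$ and $\beta=0.6$. By (8) and Corollary 1, the optimal constant is $0.165$, with or without feedback. Without the middle mode it is $0.180$. Intermediate modes thus affect the first-order delay, in contrast with the fixed setting of [1, Remark 6].

*Example 3.* Use the exponents of Example 1, and let $Y$ be Gaussian with $I_Y=1/2$. Let $X$ be binary, with a success probability that changes from $1/2$ to $3/4$. Assumption 3 holds, and (9) fails because $\ln(3/2)<1/2$. Hence $D_{\rm loc}=D_{\rm ol}=0.3$, and the binary observations may be discarded. A Gaussian $X$ with the same K–L divergence, about $0.131$, gives $D_{\rm loc}\approx0.26$.

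## VI. Conclusion and Future Works

We have determined the first-order minimax delay for observation scheduling in large networks of identical sensors, in the logarithmic domain, with and without feedback. In this regime the budgets, the cheaper modes and the form of the trigger can all affect the leading term.

We have not shown that the OS-CuSum scheduler attains the lower bound $D_{\rm os}$. Heterogeneous sensors, the range $\beta\ge1-\xi$, and versions of the cascade for moderate $M$ are also left for future work.

## Appendix A: Proof of Lemma 1

Fix $(\Theta,T)$ satisfying (1) and (2). The first lemma extends a device of Lai [19] to include the budgets.

**Lemma 2.** *There is a $\nu$ with $\mathbb P_\infty\{T\ge\nu\}>0$ such that $P=\mathbb P_\infty(\cdot\mid T\ge\nu)$ satisfies*

$$P\{T<\nu+N\}\le(J+1)N/\zeta, \tag{10}$$

$$\sum_mP\{\gamma_{m,k}=i\text{ for some }\nu\le k<\nu+N\}\le2(J+1)NM\epsilon_i,\qquad i\ge1. \tag{11}$$

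*Proof:* Let $a_\nu=\mathbb P_\infty\{\nu\le T<\nu+N\}$ and

$$b_{\nu,i}=\mathbb E_\infty\sum_m\sum_{k=\nu}^{\nu+N-1}\mathbf 1_{\{k\le T,\ \gamma_{m,k}=i\}}.$$

Then $\sum_\nu a_\nu\le N$ and $\sum_\nu b_{\nu,i}\le NM\epsilon_i\mathbb E_\infty[T]$. Therefore

$$\sum_\nu\Big(\frac{\zeta a_\nu}N+\sum_{i\ge1}\frac{b_{\nu,i}}{NM\epsilon_i}\Big)\le(J+1)\sum_\nu\mathbb P_\infty\{T\ge\nu\}<\infty .$$

The inequality holds termwise for some $\nu$ with $\mathbb P_\infty\{T\ge\nu\}>0$. This gives (10), and it bounds the part of (11) on $\{T\ge\nu+N\}$ by $(J+1)NM\epsilon_i$. The remaining part is at most $(J+1)NM/\zeta$, and $1/\zeta\le\epsilon_i$. ∎

Fix this $\nu$, and call time $\nu+k-1$ *step* $k$. Put each sensor in $\Xi$ independently with probability $\omega=2K/M$. Let $Q$ be the resulting mixture of the laws $\mathbb P_\nu^\Xi(\cdot\mid T\ge\nu)$. Let $Q_m=Q(\cdot\mid m\notin\Xi)$, with expectation $E_m$. For large $M$ we have $\omega\le1/2$, and so $Q_m\le2Q$.

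Fix $0\le\tau\le t$, and put $n'=\lfloor\tau L\rfloor$ and $n=\lfloor tL\rfloor$. Consider any feedback policy that agrees with $\Theta$ before $\nu$. Let $B_{m,i}$ be the event that sensor $m$ uses a mode at least $i$ in the first $n'$ steps. Let $\mathbf I_n$ be $\mathbf I(Q\|P)$ restricted to the seeds and selected observations up to step $n$.

The next lemma is the main estimate. It combines a Rényi supermartingale, as used in adaptive channel discrimination [20], with a Hölder inequality across the budgets.

**Lemma 3.** *If $\sum_mQ_m(B_{m,i})\le M^{1-\eta_i+o(1)}$ for all $i\ge1$, then $\mathbf I_n\le M^{\mathcal E(\tau,t)+o(1)}$.*

*Proof:* Let $\Lambda_m$ be the product of the likelihood ratios of the samples of sensor $m$ in steps $1,\dots,n$. For any feedback policy, the restricted laws satisfy

$$\frac{dQ}{dP}=\prod_m(1-\omega+\omega\Lambda_m),\qquad\frac{dQ}{dQ_m}=1-\omega+\omega\Lambda_m,\qquad E_m[\Lambda_m]=1 .$$

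With $\varphi(u)=(1+u)\ln(1+u)-u$, it follows that

$$\mathbf I_n=\sum_mE_m\big[\varphi(\omega(\Lambda_m-1))\big]. \tag{12}$$

We have $\varphi(u)\le u^2$ for $u>-1$. For $u\ge0$ and $1<\alpha\le2$, we also have $\varphi(u)\le u\ln(1+u)\le u^\alpha/(\alpha-1)$. Hence

$$\varphi(\omega(\Lambda_m-1))\le\omega^2+\frac{(\omega\Lambda_m)^\alpha}{\alpha-1}. \tag{13}$$

Fix a sensor $m$. Let $\sigma_i$ be the number of steps before its first use of a mode at least $i$, truncated at $n'$. Thus $0=\sigma_0\le\dots\le\sigma_{J+1}=n'$. The vector $\sigma$ has $M^{o(1)}$ possible values. Fix one value $a$. Let $j$ be the largest index with $a_j<n'$, or $j=0$ if $n'=0$. For $i\le j$, call steps $a_i+1,\dots,a_{i+1}$ block $i$. On $\{\sigma=a\}$, only modes at most $i$ are used in block $i$.

Given $\delta>0$, choose $(\alpha,v)$, depending only on $j$, with $e_j(\alpha,v;\tau,t)<\mathcal E(\tau,t)+\delta$. By (P1), we may move this point slightly towards the point with $\alpha=2$ and $v_0=1$, where $e_j$ is finite. We may thus assume that $\alpha>1$ and $v_0>0$.

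Let $u_k$ and $\lambda_k$ be the mode and the likelihood ratio of sensor $m$ at step $k$. Define

$$R_k=\begin{cases}\lambda_k^{\alpha/w_i}\,e^{-\psi_{u_k}(\alpha/w_i)}\,\mathbf 1_{\{u_k\le i\}},&k\text{ in block }i,\\ \lambda_k^\alpha\, e^{-\psi_{u_k}(\alpha)},&n'<k\le n.\end{cases}$$

For $u\le i$, (P1) gives $w_i\psi_u(\alpha/w_i)\le\Phi_u(\alpha,w_u)\le\Psi_j(\alpha,v)$, which is finite if $\tau>0$. Under $Q_m$, each $R_k$ has conditional mean at most one, given the past and the current seed.

Put $c=\exp\{n'\Psi_j(\alpha,v)+(n-n')\psi_*(\alpha)\}$. A step $k$ in block $i$ satisfies $k>a_l$ exactly for $l\le i$, and $w_i=\sum_{l\le i}v_l$. Therefore

$$\Lambda_m^\alpha\mathbf 1_{\{\sigma=a\}}\le c\prod_{l=0}^j\Big(\mathbf 1_{\{\sigma_l=a_l\}}\prod_{a_l<k\le n}R_k\Big)^{v_l}.$$

For $1\le l\le j$, the event $\{\sigma_l=a_l\}$ is contained in $B_{m,l}$ and is known before the sample at step $a_l+1$ is taken. The $l$th bracket thus has $Q_m$-mean at most $Q_m(B_{m,l})$. The bracket with $l=0$ has mean at most one. Applying Hölder's inequality to the expectation and then to the sum over $m$, we obtain

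$$\sum_mE_m[\Lambda_m^\alpha;\sigma=a]\le c\sum_m\prod_{l=1}^jQ_m(B_{m,l})^{v_l}\le c\,M^{1-v\cdot\eta+o(1)}. \tag{14}$$

Now split (12) according to $a$, and use (13) with the corresponding $\alpha$. This gives

$$\mathbf I_n\le M^{1-2\beta+o(1)}+M^{\mathcal E(\tau,t)+\delta+o(1)}.$$

The term $j=0$ in (6) shows that $\mathcal E\ge1-2\beta$. Since $\delta$ is arbitrary, the lemma follows. ∎

We can now prove Lemma 1. Fix $t>0$ below the claimed constant. It suffices to show that

$$Q\{T<\nu+n\}\to0. \tag{15}$$

Indeed, $Q\{|\Xi|<K\}\to0$ by Chebyshev's inequality. So (15) gives a set $\Xi$ with $|\Xi|\ge K$ and $\mathbb E_\nu^\Xi[T-\nu+1\mid T\ge\nu]\ge(1-o(1))n$. This conditional delay is at most $d_L$.

Let $A\subseteq\{T<\nu+n\}$ be observable by step $n$. For large $M$, (10) and $\zeta\ge L^3$ give $\ln(1/P(A))\ge\frac14\ln\zeta$. By the data processing inequality,

$$Q(A)\le\frac{4(\mathbf I_n+\ln2)}{\ln\zeta}. \tag{16}$$

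The right side tends to zero if Lemma 3 applies with $\mathcal E(\tau,t)<\xi$.

*Local policies.* Take $\tau=t$, so that $\mathcal E(t,t)<\xi$ by (P3). The event $B_{m,i}$ does not involve post-change observations of other sensors, so $Q_m(B_{m,i})=P(B_{m,i})$. By (11), Lemma 3 applies, and (16) gives (15).

*Feedback policies.* We first find $\tau\le t$ such that $\mathcal E(\tau,t)<\xi$ and either $\tau=0$ or $\tau<t^*$. If $t<t^*$, take $\tau=t$. Otherwise, choose $t'\in(t,D_{\rm fb}(\xi))$, so that $\mathcal E(t^*,t')\le\xi$, and put $\tau=t^*t/t'$.

Suppose that $t^*>0$. At a minimizer of $e_j(\cdot;t^*,t')$, the sum of the last two terms of $e_j$ is positive. Otherwise $\alpha=v_0=1$ and $e_j=1-\beta>\xi$. Multiplying this sum by $t/t'<1$ shows that $\mathcal E(\tau,t)<\xi$. If $t^*=0$, the maximum in (6) is attained at $j=0$, and the same argument applies to that term.

The difficulty is that (11) controls the usage only under $P$. We therefore impose hard caps

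$$\kappa_i=2(J+1)LNM\sum_{u\ge i}\epsilon_u=M^{1-\eta_i+o(1)},\qquad i\ge1.$$

Define a policy $\Theta'$ that follows $\Theta$, with one exception. Suppose that, at one of the first $n'$ steps, following $\Theta$ would make $B_{m,i}$ occur for more than $\kappa_i$ sensors, for some $i$. Then $\Theta'$ uses only mode $0$ from that step on. Call this event $H$. By (11) and Markov's inequality, $P(H)\le J/L$.

Under $\Theta'$ the caps hold on every path. Hence $\sum_mQ_m(B_{m,i})\le2\kappa_i$, and Lemma 3 applies to $\Theta'$.

If $\tau=0$, then $H$ is empty. If $0<\tau<t^*$, then $\mathcal E(\tau,\tau)<0$ by (P3), and Lemma 3 gives $\mathbf I_{n'}\to0$ for $\Theta'$. The event $H$ is observable under $\Theta'$ by step $n'$, so Pinsker's inequality gives $Q(H)\to0$.

Outside $H$, the two policies collect the same data. Thus $\{T<\nu+n\}\setminus H$ is observable under $\Theta'$ by step $n$. By (16) for $\Theta'$, its $Q$-probability tends to zero. This proves (15). ∎

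## Appendix B: Proof of Theorem 2

For a plan, let $P_0$ and $P_1$ be the probabilities that the potential observations pass all its tests before and after the change, respectively.

**Lemma 4.** *Let $0<\tau\le t$ and $\mathcal E(\tau,t)>\xi'$. There is a $\delta>0$ such that, for large $M$, some admissible plan satisfies*

$$P_1\ge M^{\beta-1+\xi'+\delta},\qquad P_1^2/P_0\ge M^{2\beta-1+\xi'+\delta}. \tag{17}$$

*Its length is at most $tL$, its ordinary tests have total length at least $\tau L-J-1$, and it is local if $\tau=t$.*

*Proof:* Fix $j$ with $\min e_j>\xi'$. By (P2), the sets on which the quantized versions of $e_j$ exceed $\xi'$ form an increasing open cover of $[1,2]\times\mathcal V_j$. By compactness, one finite quantization already has $\min e_j>\xi'$. We work with its alphabets, probabilities and log-likelihood ratios.

To each test with $r\le j$ or $r>J$, assign a nonnegative measure $\mu_r$ on the alphabet of its mode $i$. Require the masses to satisfy $\sum_{r\le j}|\mu_r|=\tau$ and $\sum_{r>J}|\mu_r|=t-\tau$. These choices form a compact convex set. Put

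$$z_r=\sum_y\mu_r(y)\ell_i(y),\qquad G_r=\sum_y\mu_r(y)\ln\frac{\mu_r(y)}{|\mu_r|f_i(y)},\qquad z=\sum_rz_r .$$

Each $G_r$ is nonnegative, continuous and convex in $\mu_r$. The function

$$h=1-\alpha\beta+\alpha z-v\cdot\eta-\sum_{r\le j}w_rG_r-\sum_{r>J}G_r$$

is affine in $(\alpha,v)$ and concave in $\mu$. By the Gibbs variational formula, the maximum of $\alpha z_r-wG_r$ at a given mass is $|\mu_r|\Phi_i(\alpha,w)$. Hence $\max_\mu h=e_j$.

The minimax theorem [21] allows the maximum and minimum of a continuous concave–convex function on compact convex sets to be exchanged. It gives $\mu$ and $\delta>0$ such that $h\ge\xi'+(2J+4)\delta$ for all $(\alpha,v)$.

Define $c_0=0$, $c_{r+1}=\max\{c_r+G_r,\eta_{r+1}\}$ for $r<j$, and $c_{j+1}=c_j+G_j$. Then

$$c_{j+1}=\max_{l\le j}\Big(\eta_l+\sum_{l\le r\le j}G_r\Big).$$

Put $\chi_r=c_{r+1}-c_r\ge G_r$ for $r\le j$, and $\chi_r=G_r$ for $r>J$. Evaluating $h$ at the vertices of $\mathcal V_j$ gives

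$$\alpha z-\sum_r\chi_r\ge\alpha\beta-1+\xi'+(2J+4)\delta,\qquad\alpha\in[1,2]. \tag{18}$$

For these tests, take $n_r=\lfloor|\mu_r|L\rfloor$ and $x_r=\lceil(\chi_r+\delta)L\rceil$. Give length and level zero to all other tests, and also to the reserve tests if $\tau=t$. Since $c_i\ge\eta_i$ for $i\le j$, this plan is admissible for large $M$. The claims about its length are immediate.

For test $r$, consider the set of sequences with prescribed letter counts $L\mu_r+O(1)$ that sum to $n_r$. On an alphabet of size $d$, a type class of length $n$ and type $\hat\mu$ has $f$-probability between $(n+1)^{-d}e^{-n\mathbf I(\hat\mu\|f)}$ and $e^{-n\mathbf I(\hat\mu\|f)}$ [22, Ch. 11]. Our set therefore has pre-change probability $M^{-G_r+o(1)}$, which exceeds $e^{-x_r}$. The quantized likelihood ratio on it is $M^{z_r+o(1)}$.

Accepting this set with a suitable probability gives a test of size $e^{-x_r}$ and power $e^{-x_r}M^{z_r+o(1)}$. By the Neyman–Pearson lemma, the test used in the plan has at least this power. Thus

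$$P_1/P_0\ge M^{z-o(1)},\qquad P_0\ge M^{-\sum_r\chi_r-(2J+2)\delta-o(1)}.$$

Now (18) with $\alpha=1$ and $\alpha=2$ gives (17). ∎

**Lemma 5.** *Let $\pi\in\Pi$ satisfy (17), where $\xi'\ge0$ and $2\beta-1+\xi'\ge0$. Let $0\le y\le M^{\xi'+o(1)}$. Then, uniformly over $k\ge\nu$ and $|\Xi|\ge M^{1-\beta-o(1)}$,*

$$\mathbb P_\nu^\Xi\{\tilde C_{k+n_\pi-1}(\pi)\ge A_\pi(y)\}\to1 .$$

*Proof:* The count is a sum of independent indicators. Its mean is $Mq_\pi+\Gamma$, where $\Gamma=|\Xi|M^{-o(1)}(P_1-P_0)$. By (17), $P_1/P_0\ge P_1^2/P_0\ge M^\delta$, so $P_1-P_0\ge P_1/2$ for large $M$. Using (17) again,

$$\Gamma\ge M^{\xi'+\delta-o(1)},\qquad\Gamma^2/(Mq_\pi)\ge M^{\xi'+\delta-o(1)}.$$

Hence $A_\pi(y)\le Mq_\pi+\Gamma/2$ for large $M$. By Chebyshev's inequality, the failure probability is at most $4(Mq_\pi+\Gamma)/\Gamma^2\to0$. ∎

We turn to the theorem. The alarm threshold has $y\le M^{\xi+o(1)}$, and the warning threshold has $y=O(L)$.

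*Local cascade.* Let $t>D_{\rm loc}(\xi)$. By (P3) and Lemma 4, there is a local plan $\pi$ of length at most $tL$ that satisfies (17) with $\xi'=\xi$. Let $\mathcal G_k$ be the event that $\tilde C_{k+n_\pi-1}(\pi)$ reaches the alarm threshold. For a local plan $C=\tilde C$, so $\mathcal G_k$ implies an alarm.

*Feedback cascade.* Let $t>D_{\rm fb}(\xi)$. Choose $t'\in[t^*,t)$ with $\mathcal E(t^*,t')>\xi$, and put $\tau=t^*+t-t'$. Then $\mathcal E(\tau,t)\ge\mathcal E(t^*,t')>\xi$, so Lemma 4 gives a plan $\pi$.

Choose also $\tau'\in(t^*,\tau)$. If $\beta\ge1/2$, then $\mathcal E(\tau',\tau')>0$ by (P3), and Lemma 4 with $\xi'=0$ gives a local plan $\pi'$ of length at most $\tau'L$. If $\beta<1/2$, we apply Lemmas 4 and 5 to $\pi'$ with $1/2$ in place of $\beta$. This is allowed because $1-\alpha/2+\tau'\psi_0(\alpha)>0$ on $[1,2]$ and $K\ge M^{1/2}$ for large $M$.

Let $\mathcal G_k$ be the event that $\tilde C_{k+n_{\pi'}-1}(\pi')$ reaches the warning threshold and $\tilde C_{k+n_\pi-1}(\pi)$ reaches the alarm threshold. For large $M$, we have $\tau'L<\tau L-J-1$. On $\mathcal G_k$, the warning therefore arrives before the ordinary tests of $\pi$ end. Then $C=\tilde C$ for $\pi$ at time $k+n_\pi-1$, and an alarm follows.

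*Conclusion.* In both cases $\mathcal G_k$ depends only on $W_k,\dots,W_{k+n_\pi-1}$. By Lemma 5, it has probability $1-o(1)$, uniformly over $k\ge\nu$ and $|\Xi|\ge K$. The events $\mathcal G_\nu,\mathcal G_{\nu+n_\pi},\dots$ are independent of each other and of $\mathcal F_{\nu-1}$. Hence $d_L\le(1+o(1))tL$.

Under $\mathbb P_\infty$, these events have a common probability, which is positive by mutual absolute continuity. So $\mathbb E_\infty[T]<\infty$, and Theorem 1 gives (1) and (2). Letting $t$ decrease to the constant and applying Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 3

### A. Lower bounds

Both kinds of policy are local. We follow Appendix A with $\tau=t$, where $0<t<\min\{D_0,\Delta[F]\}$ and $F$ is $F_{\rm ol}$ or $F_{\rm os}$. For the variables of sensor $m$, the expectation $E_m$ equals the expectation $E$ under $P$.

For a given sensor, write $\sigma$ for $\sigma_1$. Let $S_a$ be the sum of $\ell_X$ over its potential cheap observations in steps $1,\dots,a$. The contribution of $\{\sigma=n\}$ to (12) is bounded as in Lemma 3, using $t<D_0$. For $a<n$, the inequality $\psi_X\le\psi_Y$ gives

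$$E[\Lambda_m^\alpha;\sigma=a]\le E[e^{\alpha S_a};\sigma=a]\,e^{(n-a)\psi_Y(\alpha)}.$$

It therefore suffices to prove that, uniformly in $a<n$,

$$\sum_mE[e^{\alpha S_a};\sigma=a]\le M^{1-v\eta+o(1)}e^{aF(\alpha,v)}. \tag{19}$$

Indeed, take $(\alpha,v)$ that attains $\Delta[F]$. Then $\alpha>1$ by Assumption 3. Using (19) in place of (14) gives $\mathbf I_n\le M^{\xi-\delta}$ for some $\delta>0$, and (16) gives (15).

*Open-loop policies.* Here $\sigma$ and $S_a$ are independent under $P$. The left side of (19) equals $e^{a\psi_X(\alpha)}\sum_mP\{\sigma=a\}$, and (11) gives the bound.

*The OS-CuSum scheduler.* Put $d_m=(b_m-s_{m,\nu-1})^+$. Let $u_m=p_me^{-d_m}$ if $d_m>0$, and $u_m=1$ otherwise. We first show that

$$\sum_mE[u_m]\le M^{1-\eta+o(1)}. \tag{20}$$

Condition on $\mathcal F_{\nu-1}$. If $d_m=0$, the sensor uses $Y$ at step $1$. If $d_m>(\eta+1)L$, then $u_m\le M^{-\eta-1}$.

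In the remaining case, let $\rho$ be the first $a$ with $S_a\ge d_m$. If $\rho<N$, the statistic attempts to cross $b_m$ by step $\rho$. Its first attempt succeeds with probability $p_m$, and then $Y$ is used within $N$ steps.

Put $\bar\ell=\psi_X(2)+\ln(4N)$, and write $P_g$ for the law under which the cheap observations have density $g_X$. By Markov's inequality, $P_g\{\ell_X>\bar\ell\}\le1/(4N)$. By the law of large numbers, $P_g\{S_{N-1}\ge(\eta+1)L\}\to1$. For large $M$, a change of measure therefore gives

$$P\{\rho<N\mid\mathcal F_{\nu-1}\}=E_g[e^{-S_\rho};\rho<N]\ge\tfrac12e^{-d_m-\bar\ell}.$$

In all cases,

$$u_m\le2e^{\bar\ell}\,P\{\text{sensor }m\text{ uses }Y\text{ within }N\text{ steps}\mid\mathcal F_{\nu-1}\}+M^{-\eta-1}.$$

Since $e^{\bar\ell}=O(N)$, (20) follows from (11).

Now let $1\le a<n$. Resets to zero only lower the statistic. Hence $\sigma=a$ requires that $d_m>0$, that $S_a-S_i\ge d_m$ for some $0\le i<a$, and that the coin at step $a$ succeeds. Bounding the indicator of the second condition by $\sum_{i<a}e^{v(S_a-S_i-d_m)}$, we obtain

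$$E[e^{\alpha S_a};\sigma=a\mid\mathcal F_{\nu-1}]\le p_me^{-vd_m}\sum_{i<a}e^{i\psi_X(\alpha)+(a-i)\psi_X(\alpha+v)}\le Nu_m^v\,e^{a\psi_X(\alpha+v)}.$$

The final bound also holds for $a=0$, because $\sigma=0$ implies $u_m=1$. Jensen's inequality and (20) now give (19).

### B. Upper bound in part (i)

If $t>D_0$, the proof of Lemma 4 with $j=0$ and $\tau=t$ gives a plan that uses only $X$.

If $t>\Delta[F_{\rm ol}]$, repeat that proof with $j=1$, $\tau=t$ and the restriction $\mu_0=0$. The function $e_1$ is then replaced by $1-\alpha\beta-v\eta+t\psi_Y(\alpha)$, which exceeds $\xi$ everywhere. The resulting plan has $n_0=0$, so a coin alone decides whether $Y$ is used.

In either case, let $\Pi$ consist of this one plan. The schedule is open-loop, and the argument of Appendix B gives (1), (2) and $d_L\le(1+o(1))tL$. ∎

## Appendix D: Proof of Corollary 2

Write $\bar\xi=1-\xi$ and $\delta_i=\eta_{i+1}-\eta_i$, and let $\Gamma_j$ be the $j$th term in (8). For Gaussian modes,

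$$\Phi_i(\alpha,w)=I_i\alpha(\alpha/w-1),\qquad v\cdot\eta=\sum_{i<j}\delta_i(1-w_i).$$

At $\alpha=2$ and $w_i=2I_i/(I_i+I_j)$, every $\Phi_i$ equals $2I_j$, and the ratio in (5) equals $\Gamma_j$. Hence $D_j\ge\Gamma_j$ for all $j$.

Let $j$ minimize $\Gamma_j$. It remains to show that $D_j\le\Gamma_j$. Put

$$t_i=\frac{\delta_iI_i}{(I_i+I_j)^2}\quad(i<j),\qquad t_j=\Gamma_j-\sum_{i<j}t_i .$$

We first check that $t_j\ge0$, which is clear if $j=0$. For $j\ge1$, the function

$$I\mapsto\beta-\frac{\bar\xi}2+\frac12\sum_{i<j}\delta_i\frac{I-I_i}{I+I_i}$$

is concave. It equals $I_{j-1}\Gamma_{j-1}$ at $I_{j-1}$, and it has value $I_j\Gamma_j$ and slope $\sum_{i<j}t_i$ at $I_j$. Thus

$$I_{j-1}\Gamma_j\le I_{j-1}\Gamma_{j-1}\le I_j\Gamma_j-(I_j-I_{j-1})\sum_{i<j}t_i ,$$

which gives $t_j\ge0$.

It follows that $\Gamma_j\Psi_j\ge\sum_{i\le j}t_i\Phi_i(\alpha,w_i)$. We also have $t_iI_i\alpha^2/w_i+\delta_iw_i\ge2\alpha\sqrt{t_iI_i\delta_i}$. Therefore $\Gamma_j\Psi_j-(\alpha\beta-\bar\xi+v\cdot\eta)\ge q(\alpha)$, where

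$$q(\alpha)=\sum_{i<j}\big(2\alpha\sqrt{t_iI_i\delta_i}-\alpha t_iI_i-\delta_i\big)+t_jI_j\alpha(\alpha-1)-\alpha\beta+\bar\xi .$$

These inequalities are equalities at the point used in the first paragraph, so $q(2)=0$. Since $q(0)=\bar\xi-\eta_j$, we get

$$q(\alpha)=(2-\alpha)\Big(\frac{\bar\xi-\eta_j}2-t_jI_j\alpha\Big).$$

The condition on $\beta$ gives $t_jI_j\le I_j\Gamma_j\le\beta-(\bar\xi-\eta_j)/2\le(\bar\xi-\eta_j)/4$. Hence $q\ge0$ on $[1,2]$, and $D_j\le\Gamma_j$. ∎

## References

[1] X. Ren, K. H. Johansson, and L. Shi, "Quickest change detection with observation scheduling," *IEEE Transactions on Automatic Control*, vol. 62, no. 6, 2017.

[2] Y. Mei, "Efficient scalable schemes for monitoring a large number of data streams," *Biometrika*, vol. 97, no. 2, 2010.

[3] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Transactions on Information Theory*, vol. 59, no. 10, 2013.

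[4] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

[5] H. P. Chan, "Optimal sequential detection in multi-stream data," *The Annals of Statistics*, vol. 45, no. 6, 2017.

[6] Y. Cao, "The cost of selective labeling in sequential risk monitoring," arXiv:2611.00576, 2026.

[7] Y. Xie and D. Siegmund, "Sequential multi-sensor change-point detection," *The Annals of Statistics*, vol. 41, no. 2, 2013.

[8] J. Huang, "Optimal sequential detection by sparsity likelihood," arXiv:2306.00343, 2023.

[9] T. Gong, A. Kipnis, and Y. Xie, "Higher-criticism for sparse multi-stream change-point detection," arXiv:2409.15597, 2024.

[10] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, vol. 6, 1997.

[11] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *The Annals of Statistics*, vol. 32, no. 3, 2004.

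[12] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Transactions on Information Theory*, vol. 60, no. 4, 2014.

[13] S. Kotekal, "Statistical limits of sparse mixture detection," arXiv:2104.02507, 2021.

[14] J. Haupt, R. M. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Transactions on Information Theory*, vol. 57, no. 9, 2011.

[15] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, no. 4, 2014.

[16] G. Lorden, "Procedures for reacting to a change in distribution," *The Annals of Mathematical Statistics*, vol. 42, no. 6, 1971.

[17] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*. North-Holland, 1975.

[18] M. Pollak, "Optimal detection of a change in distribution," *The Annals of Statistics*, vol. 13, no. 1, 1985.

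[19] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, no. 7, 1998.

[20] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Transactions on Information Theory*, vol. 55, no. 8, 2009.

[21] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, 1958.

[22] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
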